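# THE PRICE OF EXACT FEASIBILITY IN NON-SMOOTH STRONGLY CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for first-order methods that return exactly feasible solutions usually involve a condition measure of Slater type. We determine what it costs to remove this measure. Suppose that a feasible point is given, and that the objective and the constraints are $\mu$-strongly convex with subgradients bounded by $M$. We prove that, when the dimension is unrestricted, finding a feasible solution with absolute error $\epsilon$ takes $(1+o(1))(M^2/(\mu\epsilon))^2$ oracle calls in the worst case as $\epsilon\to0$. Up to a constant, this is the square of the number of calls needed when the constraints may be violated by $\epsilon$. The lower bound holds for randomized methods, a single constraint, a known quadratic objective and a strictly feasible start. Its leading constant is attained by a new level method that keeps a feasible solution throughout and needs no Slater point. We also find the optimal order of the complexity when the condition measure of Lin, Nadarajah and Soheili is bounded below. Without strong convexity, we show that no dimension-free bound can omit a condition measure, even for smooth problems.

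**Key words.** constrained convex optimization, exact feasibility, oracle complexity, lower bounds, level methods

**AMS subject classifications.** 90C25, 90C60, 68Q25

## 1. Introduction.

Some constraints cannot be violated even slightly by a solution that is to be put into use. We study the cost of this requirement for the problem

$$f^*:=\min_{x\in\mathcal X} f(x) \tag{1}$$
$$\text{s.t. } g(x):=\max_{i=1,\dots,m}g_i(x)\le 0, \tag{2}$$

where $\mathcal X\subseteq\mathbb R^n$ is a known closed convex set and the convex functions $f,g_1,\dots,g_m$ are available through a first-order oracle. A point $x\in\mathcal X$ is $\epsilon$-optimal if $f(x)-f^*\le\epsilon$, is $\nu$-feasible if $g(x)\le\nu$, and is feasible if $g(x)\le0$. A feasible point $e$ is given.

When small violations are allowed, non-smooth problems of this form have the same order of complexity as unconstrained ones. In particular, if all functions are $\mu$-strongly convex with subgradients bounded by $M$, switching subgradient methods [22, 14] find an $\epsilon$-feasible and $\epsilon$-optimal point in $O(M^2/(\mu\epsilon))$ calls. This order is optimal in high dimension [20, 21]. The level-set methods of Lemaréchal et al. [15] and Aravkin et al. [1] also reach $\epsilon$-feasibility at a cost that does not deteriorate as the feasible set becomes thin.

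Lin, Nadarajah and Soheili [16] designed a level-set method whose solutions are exactly feasible. With

$$L^*(t):=\min_{x\in\mathcal X}\max\{f(x)-t,\,g(x)\},\qquad \beta:=\frac{-L^*(f(e))}{f(e)-f^*},$$

their bounds depend on the condition measure $\beta$, which is defined when $f(e)>f^*$. Written for an absolute error $\epsilon$, their bound in the non-smooth strongly convex case is $O(M^2/(\mu\beta^3\epsilon))$. They ask what feasibility costs, and their upper bounds suggest two answers: it brings in a condition measure, and it leaves the dependence on $\epsilon$ unchanged.

Other guarantees of feasibility and near-optimality contain similar quantities. Radial methods [23] depend on how far the starting point lies inside the feasible set, including the versions of Liu and Grimmer [17] for strongly convex sets. The feasible methods in [4, 25] assume a strictly feasible point. Jia and Grimmer [11] dispense with constraint qualifications, but then obtain approximate Fritz John points rather than a bound on the optimality gap. The closest lower bounds concern other questions. Zhang and Lan [27] treat approximately feasible solutions of smooth problems, and Grimmer and Liu [9] treat strongly convex sets accessed by linear minimization.

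We show that both answers change for non-smooth strongly convex problems. The condition measure can be removed, but the exponent of $1/\epsilon$ then doubles. With no restriction on the dimension, the worst-case number of calls needed for a feasible and $\epsilon$-optimal solution is

$$(1+o(1))\left(\frac{M^2}{\mu\epsilon}\right)^2\qquad(\epsilon\to0).$$

If $\beta\ge\beta_0$ is guaranteed, where $\beta_0\le1/8$ and $\mu\epsilon/M^2$ is small, the optimal order is

$$\frac{M^2}{\mu\epsilon}\,\min\left\{\frac1{\beta_0},\frac{M^2}{\mu\epsilon}\right\}.$$

Hence the factor $\beta^{-3}$ in [16] can be replaced by this minimum, and by nothing of smaller order. To our knowledge, neither the squared lower bound nor a method attaining its constant was known. We also show that the first answer in [16] is correct when $\mu=0$.

The order $\epsilon^{-2}$ is not hard to attain, because strong convexity places the midpoint of two distant feasible points well inside the feasible set. Attaining the constant requires a new method. Ours maintains one quadratic inequality satisfied by the optimal solution, anchored at the current feasible point. The level for accepting a trial point is chosen so that the same inequality remains valid when the anchor moves.

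Several ingredients of this method are classical: projection onto a level set [15], aggregation of cuts [12], averaging of quadratic minorants [5, 7], and rescaling along rays from a feasible point [23]. Our hard instances use the max-of-linear function of Nemirovski and Yudin [20, 19], with random directions as in [26, 6].

Section 2 presents the method and its analysis. Section 3 constructs the hard instances. Section 4 combines the bounds and gives their dependence on $\beta$ and on the permitted violation.

## 2. Condition-free feasible method.

All norms are Euclidean. We work under the following assumption.

**Assumption 1.** The set $\mathcal X$, a feasible point $e$, and constants $M>0$ and $\mu\ge0$ are known. Called at $y\in\mathcal X$, the oracle returns, for each $h\in\{f,g_1,\dots,g_m\}$, the value $h(y)$ and a vector $\zeta_h$ with $\|\zeta_h\|\le M$ and

$$h(u)\ge h(y)+\langle\zeta_h,u-y\rangle+\frac\mu2\|u-y\|^2\qquad\text{for all }u\in\mathcal X. \tag{3}$$

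Inequality (3) also holds for $h=g$ when $\zeta_g$ is the vector returned for a largest constraint. The point $e$ need not be strictly feasible.

When $\mu>0$, we measure distances in units of $M/\mu$ and function values in units of $M^2/\mu$. This makes $M=\mu=1$, replaces $\epsilon$ by $\mu\epsilon/M^2$, and leaves $\beta$ unchanged. We use these units throughout this section.

**Lemma 1.** *Suppose Assumption 1 holds with $M=\mu=1$.*

*(a) For $h\in\{f,g\}$, points $x,x+d\in\mathcal X$, and $\theta\in[0,1]$,*
$$h(x+\theta d)\le(1-\theta)h(x)+\theta h(x+d)-\tfrac12\theta(1-\theta)\|d\|^2.$$

*(b) The diameter of $\mathcal X$ is at most 2, an optimal solution $x^*$ exists, and $f(e)-f^*\le1/2$.*

**Proof.** For (a), apply (3) at $y=x+\theta d$ with $u=x$ and $u=x+d$, and average with weights $1-\theta$ and $\theta$.

For (b), adding (3) to the same inequality with $u$ and $y$ exchanged gives $\|u-y\|^2\le2\|u-y\|$. Thus $\mathcal X$ is compact. The functions are Lipschitz by (3), so $x^*$ exists. Finally, (3) gives $f(e)-f^*\le\|x^*-e\|-\frac12\|x^*-e\|^2\le\frac12$. ∎

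**Definition 1.** A pair $(w,\lambda)\in\mathbb R^n\times\mathbb R_+$ is a *certificate at* a feasible point $x$ if

$$f(x)-f^*\le\langle w,d\rangle-\frac\lambda2\|d\|^2,\qquad\text{where } d:=x^*-x. \tag{4}$$

For $\lambda>0$, the right side of (4) is at most $\|w\|^2/(2\lambda)$. A certificate therefore proves that $x$ is $\epsilon$-optimal once the potential

$$\Phi(w,\lambda):=\tfrac12\|w\|^2-\epsilon\lambda$$

is non-positive. Algorithm 1 drives this potential to zero.

---

**Algorithm 1** Condition-Free Feasible Method

1. **Input:** a feasible point $e$ and $0<\epsilon\le1/4$.
2. **Initialization:** Set $\omega=\sqrt\epsilon$ and $\gamma=(1-\omega)\epsilon$. Call the oracle at $e$, and set $x=e$, $w=-\zeta_f$, $\lambda=0$.
3. Let $P=\{p: x+p\in\mathcal X,\ \langle w,p\rangle\ge\epsilon\}$. If $P$ is empty, return $x$.
4. Let $p$ be the shortest vector in $P$, and set $v=\epsilon p/\|p\|^2$. If $\Phi(v,\lambda)\le0$, return $x$.
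5. Set $r=\epsilon\lambda/\|v\|^2$ and $t=f(x)-\frac{\omega\epsilon}2(1-r)$. Call the oracle at $y=x+\frac\omega2p$.
6. **Constraint step.** If $g(y)>0$, let $b$ be the component of $-\zeta_g$ orthogonal to $v$, and set
$$w\leftarrow v+\gamma b,\qquad\lambda\leftarrow\lambda+\gamma(1-\omega).$$
7. **Objective step.** If $g(y)\le0$ and $f(y)>t$, let $q=-\langle\zeta_f,v\rangle/\|v\|^2$, $E=(1-r-q)/2$ and $b=-\zeta_f+Ev$, and set
$$w\leftarrow(1-\gamma)v+\gamma b,\qquad\lambda\leftarrow(1-\gamma)\lambda+\gamma(1-\omega).$$
8. **Descent step.** If $g(y)\le0$ and $f(y)\le t$, set $x\leftarrow y$ and $w\leftarrow v$.
9. Go to line 3.

---

The method stores a fixed number of vectors. Each iteration makes at most one oracle call and one projection onto the intersection of $\mathcal X$ with a half-space. The trial point $y$ lies in $\mathcal X$ but may be infeasible, like the inner iterates in [16]. The point $x$ is always feasible.

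Whenever line 5 is reached, the definitions give

$$p=\frac{\epsilon v}{\|v\|^2},\qquad\langle v,p\rangle=\epsilon,\qquad\lambda p=rv,\qquad0\le r<\frac12. \tag{5}$$

In particular $t<f(x)$, so $f(x)$ never increases. Lemma 2 shows that the method does not stop too early, and Lemma 3 measures its progress.

**Lemma 2.** *If $f(x)-f^*>\epsilon$ at the start of an iteration, then $(w,\lambda)$ is a certificate at $x$ and Algorithm 1 does not stop in that iteration.*

**Proof.** The initial pair is a certificate by (3). Since $f(x)$ never increases, we may argue by induction over the iterations in which $G:=f(x)-f^*>\epsilon$. Suppose (4) holds at the start of such an iteration.

By (4) we have $\langle w,d\rangle>\epsilon$. Hence $p':=\epsilon d/\langle w,d\rangle$ belongs to $P$, and the method does not stop in line 3. Since $p$ is the shortest vector of the convex set $P$, we have $\langle p,p'\rangle\ge\|p\|^2$, which is the same as $\langle v,d\rangle\ge\langle w,d\rangle$. Therefore

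$$\epsilon<G\le\langle v,d\rangle-\frac\lambda2\|d\|^2. \tag{6}$$

This implies $\Phi(v,\lambda)>0$, so the method does not stop in line 4. It remains to show that each step produces a certificate, provided the gap still exceeds $\epsilon$.

[Constraint step] Let $\theta=\omega\epsilon/(2\langle v,d\rangle)$, which lies in $(0,\omega)$ by (6). By (5), the vector $x+\theta d-y$ is $\theta$ times the component of $d$ orthogonal to $v$. Thus

$$0<g(y)\le g(x+\theta d)+\theta\langle b,d\rangle\le\theta\left(\langle b,d\rangle-\frac{1-\omega}2\|d\|^2\right),$$

where the second inequality uses (3), and the third uses Lemma 1(a) and the feasibility of $x$ and $x^*$. Adding $\gamma$ times the positive expression in parentheses to the right side of (6) gives (4) for the new pair.

[Objective step] Now let $\theta=\omega\epsilon/\langle v,d\rangle\in(0,\omega)$. Then

$$x+\theta d-y=\theta\left(d-\frac{\langle v,d\rangle}{2\|v\|^2}v\right),\qquad t=f(x)-\frac\theta2(1-r)\langle v,d\rangle.$$

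Using (3) and then Lemma 1(a), we obtain

$$\begin{aligned}t<f(y)&\le f(x+\theta d)-\theta\langle\zeta_f,d\rangle-\frac\theta2q\langle v,d\rangle\\&\le f(x)-\theta\left(G+\frac{1-\omega}2\|d\|^2+\langle\zeta_f,d\rangle+\frac q2\langle v,d\rangle\right).\end{aligned}$$

Substituting for $t$ and dividing by $\theta$ yields $G\le\langle b,d\rangle-\frac{1-\omega}2\|d\|^2$. Averaging this inequality and (6), with weights $\gamma$ and $1-\gamma$, gives (4) for the new pair.

[Descent step] Write $G_+=f(y)-f^*$, $d_+=x^*-y=d-\frac\omega2p$, and $\kappa=\omega r/2\in[0,1)$. We have

$$\begin{aligned}G_+&\le G-\frac{\omega\epsilon}2+\kappa\epsilon\\&\le\langle v,d_+\rangle+\kappa\epsilon-\frac\lambda2\left\|d_++\frac\omega2p\right\|^2\\&\le\kappa\epsilon+(1-\kappa)\langle v,d_+\rangle-\frac\lambda2\|d_+\|^2.\end{aligned}$$

The first inequality is $f(y)\le t$. The second uses (6) and $\langle v,p\rangle=\epsilon$. The third follows by expanding the square and using $\lambda p=rv$.

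If $G_+>\epsilon$, we may bound $\kappa\epsilon$ by $\kappa G_+$, move this term to the left, and divide by $1-\kappa$. Since $\lambda/(1-\kappa)\ge\lambda$, it follows that $(v,\lambda)$ is a certificate at $y$. ∎

**Lemma 3.** *An iteration with a descent step does not increase $\Phi(w,\lambda)$. An iteration with a constraint step or an objective step decreases it by at least $\gamma^2/2$.*

**Proof.** Since $\epsilon\le\langle w,p\rangle\le\|w\|\|p\|$, we have $\|v\|=\epsilon/\|p\|\le\|w\|$. Hence $\Phi(v,\lambda)\le\Phi(w,\lambda)$, which settles descent steps.

Let $\Phi_+$ denote the potential after the iteration. In a constraint step, $b$ is orthogonal to $v$ and $\|b\|\le1$, so

$$\Phi_+-\Phi(v,\lambda)\le\frac{\gamma^2}2-\epsilon\gamma(1-\omega)=-\frac{\gamma^2}2.$$

In an objective step, (3) and (5) give

$$f(x)\ge f(y)+\frac{\omega\epsilon}2q>t+\frac{\omega\epsilon}2q=f(x)-\omega\epsilon E,$$

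so $E>0$. The component of $b-v$ along $v$ is $(q+E-1)v=-(r+E)v$. Its orthogonal component is that of $-\zeta_f$, whose squared norm is at most $1-q^2\|v\|^2$. Because $0\le r\le1-r$ and $q=1-r-2E$,

$$(r+E)^2-q^2\le(1-r+E)^2-(1-r-2E)^2=6(1-r)E-3E^2\le6E.$$

Thus $\|b-v\|^2\le1+6E\|v\|^2$. Using $r\|v\|^2=\epsilon\lambda$, we conclude that

$$\begin{aligned}\Phi_+-\Phi(v,\lambda)&=-\gamma(r+E)\|v\|^2+\frac{\gamma^2}2\|b-v\|^2+\gamma\epsilon\lambda-\gamma^2\\&\le-\frac{\gamma^2}2-\gamma(1-3\gamma)E\|v\|^2.\end{aligned}$$

The last term is non-positive because $\gamma\le1/4$. ∎

**Theorem 1.** *Suppose Assumption 1 holds with $M=\mu=1$, and let $0<\epsilon\le1/4$. Algorithm 1 keeps a feasible point $x$ throughout. It returns a feasible and $\epsilon$-optimal solution after at most $\epsilon^{-2}+9\epsilon^{-3/2}$ oracle calls.*

**Proof.** The potential starts at a value of at most $1/2$ and is positive before every step. By Lemma 3, there are at most $1+\gamma^{-2}$ constraint and objective steps.

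By (5), each descent step lowers $f(x)$ by at least $\omega\epsilon/4$. By Lemma 1(b), there are at most $2/(\omega\epsilon)$ descent steps. Including the call at $e$, the total is at most

$$2+\frac1{(1-\omega)^2\epsilon^2}+\frac2{\omega\epsilon}\le2+\frac{1+6\omega}{\epsilon^2}+\frac2{\omega\epsilon}\le\epsilon^{-2}+9\epsilon^{-3/2},$$

where both inequalities use $\omega=\sqrt\epsilon\le1/2$. The returned point is $\epsilon$-optimal by Lemma 2. ∎

## 3. Hard instances.

A *method* is any measurable rule that selects query points in $\mathcal X$, and finally an output in $\mathcal X$, from the known data, the earlier answers and a random seed. Its memory and computation are unrestricted, and its output need not have been queried.

All instances below have $m=1$ and $e=0$. Fix a unit vector $c\in\mathbb R^n$, a positive integer $K<n$ and $\tau>0$. Let $a_1,\dots,a_K$ be a uniformly random orthonormal family orthogonal to $c$, and define

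$$\varphi_j(x):=\max_{1\le i\le j}\{-\langle a_i,x\rangle-i\tau\},\qquad\varphi:=\varphi_K.$$

Lemma 4 is the usual argument that these directions are discovered one at a time [19, 26, 6]. We include its proof for completeness.

**Lemma 4.** *Suppose $\mathcal X$ lies in the unit ball. Suppose also that the oracle's answer at $x$ is a fixed function of $x$ and of the restriction of $\varphi$ to the ball of radius $\tau/4$ around $x$. Then the output $\hat x$ of any method making at most $K-1$ calls satisfies*

$$\varphi(\hat x)\ge-\left(K+\tfrac14\right)\tau \tag{7}$$

*with probability at least $1-16K^2/(\tau^2(n-K))$.*

**Proof.** We may assume that exactly $K-1$ calls are made. Consider an auxiliary run in which call $j$ is answered with $\varphi_j$ in place of $\varphi$. Let $x_1,\dots,x_{K-1}$ be its queries and $x_K$ its output.

The point $x_j$ is determined by the seed and $a_1,\dots,a_{j-1}$. Conditionally on these, each $a_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $n-j$. Hence $\mathbb E\langle a_i,x_j\rangle^2\le1/(n-K)$. By Markov's inequality and a union bound, with the stated probability,

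$$|\langle a_i,x_j\rangle|\le\tau/4\qquad\text{for all }1\le j\le i\le K.$$

On this event, for $i>j$ and $\|u-x_j\|\le\tau/4$, the $i$th affine piece minus the $j$th piece at $u$ is at most $\tau/2+\sqrt2\,\tau/4-\tau<0$. Thus $\varphi=\varphi_j$ on that ball. By induction, the true run coincides with the auxiliary run. Evaluating the $K$th piece at $\hat x=x_K$ gives (7). ∎

For a deterministic method, $n\ge2K+1$ is enough to obtain (7) on some instance. In the auxiliary run, choose $a_j$ orthogonal to $c,a_1,\dots,a_{j-1}$ and $x_1,\dots,x_j$.

### 3.1. Strongly convex functions.

The constraint in this subsection describes an intersection of $K$ balls whose boundaries pass very close to $e$. The intersection extends about $1/\sqrt K$ in the direction $c$. A method that has missed even one of the balls, however, cannot move appreciably away from $e$ and stay feasible.

**Theorem 2.** *Let $K\ge64$ be an integer and $\pi\in(0,1)$. Let $\epsilon>0$ and $\nu\ge0$ satisfy*

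$$\delta:=\epsilon+\sqrt{2\nu}\le\frac1{\sqrt K+8},$$

*and suppose $n\ge K+16K^{12}/\pi$. For every method making at most $K-1$ calls, there is an instance on which its output is $\nu$-feasible and $\epsilon$-optimal with probability at most $\pi$.*

*The instance satisfies Assumption 1 with $M=\mu=1$ and $m=1$, and*

$$g(e)<0,\qquad\delta<f(e)-f^*\le\delta+\frac1K,\qquad\beta\ge\frac{1-3/\sqrt K}{2(K\delta+1)}. \tag{8}$$

*Its objective is quadratic and may be disclosed to the method.*

**Proof.** Set $D=\sqrt{2/K}$, $A=1-D$, $H=(\delta+1/K)/A$ and $\tau=K^{-5}$. Define

$$\mathcal X=\{x:\|x\|\le D,\ \langle c,x\rangle\le H\},$$
$$f(x)=-A\langle c,x\rangle+\tfrac12\|x\|^2,\qquad g(x)=A\varphi(x)+\tfrac12\|x\|^2.$$

Both functions are 1-strongly convex on $\mathbb R^n$, and their subgradients at points of $\mathcal X$ have norm at most $A+D=1$. Also $f(0)=0$ and $g(0)=-A\tau<0$. The oracle forms $\zeta_g$ from the shortest element of $\partial\varphi(x)$, so Lemma 4 applies.

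We first estimate $f^*$. We have

$$\frac{A^2}{\sqrt K}-\frac1K\ge\frac1{\sqrt K}-\frac4K\ge\frac1{\sqrt K+8}\ge\delta,$$

where the first inequality uses $A^2\ge1-2\sqrt{2/K}$ and the second uses $\sqrt K\ge8$. Hence $A/K\le H\le A/\sqrt K$.

For $0\le s\le H$, let $x(s)=\frac AK\sum_{i=1}^Ka_i+sc$. Then $\|x(s)\|^2=A^2/K+s^2\le D^2$, so $x(s)\in\mathcal X$. Moreover,

$$g(x(s))\le\frac12\left(s^2-\frac{A^2}K\right)\le0,\qquad f(x(s))=-As+\frac12\left(s^2+\frac{A^2}K\right). \tag{9}$$

Taking $s=H$, and noting that $f\ge-AH$ on $\mathcal X$, we obtain

$$-\delta-\frac1K\le f^*\le-\delta-\frac{1-A^2}K\le-\delta-\frac DK. \tag{10}$$

Next, taking $s=A/K$ in (9) gives

$$-L^*(0)\ge\frac{A^2(1-1/K)}{2K}\ge\frac{1-3/\sqrt K}{2K}.$$

Together with (10), this proves (8).

Finally, suppose that the output $\hat x$ is $\nu$-feasible and satisfies (7). Then $\frac12\|\hat x\|^2\le\nu+(K+1)\tau$, and so

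$$f(\hat x)\ge-\|\hat x\|\ge-\sqrt{2\nu}-\sqrt{2(K+1)\tau}>-\sqrt{2\nu}-\frac DK\ge f^*+\epsilon.$$

The strict inequality uses $(K+1)K^{-5}<K^{-3}$, and the last inequality uses (10). By Lemma 4, the success probability averaged over $a_1,\dots,a_K$ is at most $\pi$. It is therefore at most $\pi$ for some fixed choice of these vectors. ∎

**Remark 1.** The results in [16] are stated for the relative error $(f(x)-f^*)/(f(e)-f^*)$. No bound in terms of $M$, $\mu$ and this error alone is possible. With $\nu=0$ and $\epsilon=1/(\sqrt K+8)$, (8) shows that a gap above $\epsilon$ means a relative error above $4/5$, and $K$ is arbitrary. This is why we use the absolute error.

### 3.2. Convex functions.

When $\mu=0$, no dimension-free bound can omit the condition measure, even for the absolute error. This follows from Lemma 4 and local smoothing, as used by Guzmán and Nemirovski [10].

**Proposition 1.** *Let $0<\epsilon\le1/4$, $0<\beta_0\le1/2$, $S>0$ and $\pi\in(0,1)$, and suppose*

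$$K:=\left\lfloor\min\left\{\frac1{(16\beta_0\epsilon)^2},\sqrt{\frac S{2048\beta_0\epsilon}}\right\}\right\rfloor\ge1.$$

*For all sufficiently large $n$ and every method making at most $K-1$ calls, there is an instance on which its output is feasible and $\epsilon$-optimal with probability at most $\pi$.*

*The instance satisfies Assumption 1 with $M=1$, $\mu=0$ and $m=1$. The set $\mathcal X$ lies in the unit ball, $f$ is linear, $\nabla g$ is $S$-Lipschitz, $g(e)<0$, and $\beta\ge\beta_0$.*

**Proof.** Set $\tau=1/(32K^{3/2})$ and $B=8\beta_0\epsilon\sqrt K\le1/2$. Consider the Moreau envelope

$$\tilde\varphi(x)=\min_{u\in\mathbb R^n}\left\{\varphi(u)+\frac4\tau\|u-x\|^2\right\}.$$

Since $\varphi$ is convex and 1-Lipschitz, so is $\tilde\varphi$, and $\varphi-\tau/16\le\tilde\varphi\le\varphi$. The gradient of $\tilde\varphi$ is $(8/\tau)$-Lipschitz. The minimizer $u$ lies within $\tau/8$ of $x$, so $\tilde\varphi(x)$ and $\nabla\tilde\varphi(x)$ meet the locality requirement of Lemma 4. Define

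$$\mathcal X=\{x:\|x\|\le1,\ \langle c,x\rangle\le2\epsilon\},\qquad f(x)=-\langle c,x\rangle,\qquad g(x)=B\tilde\varphi(x)+\beta_0\langle c,x\rangle.$$

Then $g(0)<0$ and $\|\nabla g\|\le1$. The Lipschitz constant of $\nabla g$ is at most $8B/\tau=2048\beta_0\epsilon K^2\le S$.

The point $\bar x=\frac1{2\sqrt K}\sum_ia_i+2\epsilon c$ lies in $\mathcal X$ and satisfies $f(\bar x)=-2\epsilon$ and $g(\bar x)\le-2\beta_0\epsilon$. Hence $f^*=-2\epsilon$ and $\beta\ge\beta_0$.

If the output $\hat x$ is feasible and satisfies (7), then

$$\beta_0\langle c,\hat x\rangle\le-B\tilde\varphi(\hat x)\le2BK\tau=\beta_0\epsilon/2,$$

so $f(\hat x)-f^*\ge3\epsilon/2$. Lemma 4 and averaging complete the proof. ∎

For fixed $\epsilon$ and $S$, the number $K$ tends to infinity as $\beta_0\to0$.

## 4. Overall oracle complexity.

To cover well-conditioned problems and positive violations we need one more upper bound. It comes from Polyak's switching rule [22], with the step sizes and the weighted summation of Lacoste-Julien et al. [13]. Starting at $y_1=e$, set

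$$y_{j+1}=\operatorname{Proj}_{\mathcal X}\left(y_j-\frac2{j+1}\zeta_j\right), \tag{11}$$

where $\zeta_j$ is the vector $\zeta_g$ at $y_j$ if $g(y_j)>\nu$, and is the vector $\zeta_f$ at $y_j$ otherwise.

**Lemma 5.** *Suppose Assumption 1 holds with $M=\mu=1$, $f(e)>f^*$, $\epsilon>0$ and $0\le\nu\le\epsilon$. If $N\ge1$ and $(N+1)\max\{\nu,\beta\epsilon\}\ge2$, then the best $\nu$-feasible point among $y_1,\dots,y_N$ is $\epsilon$-optimal.*

**Proof.** For $u\in\mathcal X$, let $R_j=\|y_j-u\|$ and $Q_j=\langle\zeta_j,y_j-u\rangle-R_j^2/2$. Since the projection is non-expansive,

$$Q_j\le\frac{j-1}4R_j^2-\frac{j+1}4R_{j+1}^2+\frac1{j+1}.$$

Multiplying by $j$ and summing gives $\sum_{j\le N}jQ_j<N$. Therefore

$$\min_{j\le N}Q_j<\frac2{N+1}. \tag{12}$$

Suppose the conclusion fails. By (3), for every $j$ either $Q_j>\nu-g(u)$ or $Q_j>f^*+\epsilon-f(u)$. The choice $u=x^*$ gives $Q_j>\nu$ for all $j$.

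Failure also implies $f^*+\epsilon<f(e)$. The function $L^*$ is convex and $L^*(f^*)\le0$, so $L^*(f^*+\epsilon)\le-\beta\epsilon$. Choosing for $u$ a point that attains $L^*(f^*+\epsilon)$ gives $Q_j>\beta\epsilon$ for all $j$. One of these two choices contradicts (12). ∎

Let $N(\epsilon)$ be the least number of calls with which, in every dimension, some method returns a feasible and $\epsilon$-optimal point with probability at least $1/2$ on every instance satisfying Assumption 1 with $M=\mu=1$. Define $N(\epsilon;\beta\ge\beta_0)$ by restricting the instances to those with $\beta\ge\beta_0$. Define $N_\nu(\epsilon)$ by accepting $\nu$-feasible outputs.

**Theorem 3.** *The following bounds hold, with absolute constants in $\Theta(\cdot)$. For general $M$ and $\mu>0$, replace $\epsilon$ and $\nu$ by $\mu\epsilon/M^2$ and $\mu\nu/M^2$.*

*(a) For $0<\epsilon\le1/16$,*
$$\epsilon^{-2}-16\epsilon^{-1}\le N(\epsilon;\beta\ge\epsilon/2)\le N(\epsilon)\le\epsilon^{-2}+9\epsilon^{-3/2}.$$

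*(b) For $0<\epsilon\le1/64$ and $0<\beta_0\le1/8$,*
$$N(\epsilon;\beta\ge\beta_0)=\Theta\left(\min\left\{\frac1{\beta_0\epsilon},\frac1{\epsilon^2}\right\}\right).$$

*(c) For $0<\epsilon\le2^{-10}$ and $0\le\nu\le\epsilon$,*
$$N_\nu(\epsilon)=\Theta\left(\frac1{\epsilon^2+\nu}\right).$$

*All upper bounds are attained by deterministic methods.*

**Proof.** The upper bounds follow by taking the better of Theorem 1 and Lemma 5. For the lower bounds we apply Theorem 2 with $\pi=1/4$.

[Part (a)] Take $\nu=0$ and $K=\lfloor(1/\epsilon-8)^2\rfloor$. Then $K\ge64$ and $K\ge\epsilon^{-2}-16\epsilon^{-1}$. With $s=\sqrt K\ge8$ we have $\epsilon\le1/(s+8)$, and hence

$$\epsilon(K\epsilon+1)\le\frac{s+1}{s+8}\le1-\frac3s.$$

By (8), the hard instance has $\beta\ge\epsilon/2$.

[Part (b)] Take $\nu=0$ and $K=\lfloor\min\{1/(4\epsilon^2),1/(8\beta_0\epsilon)\}\rfloor\ge64$. Then $\sqrt K+8\le1/\epsilon$ and

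$$2\beta_0(K\epsilon+1)\le\tfrac12\le1-3/\sqrt K.$$

By (8), the hard instance has $\beta\ge\beta_0$.

[Part (c)] Here $\delta=\epsilon+\sqrt{2\nu}\le1/16$, so $K=\lfloor1/(4\delta^2)\rfloor$ satisfies the hypotheses of Theorem 2. The bound follows from $\delta^2\le3(\epsilon^2+\nu)$. ∎

The second-order term in (a) and the sharp constants in (b) and (c) remain open. Table 1 lists, for the four problem classes of [16], whether a feasible solution can be found at a cost that involves no condition measure. The two remarks after it identify the hypotheses that matter.

**Table 1:** Dimension-free bounds without a condition measure, for a feasible solution with absolute error $\epsilon$

| Case | Strongly convex ($\mu>0$) | Convex ($\mu=0$) |
|---|---|---|
| Smooth | $O(\log(1/\epsilon))$ (Remark 3) | None exists (Proposition 1) |
| Non-smooth | $(1+o(1))(M^2/(\mu\epsilon))^2$, sharp (Theorem 3) | None exists (Proposition 1) |

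**Remark 2.** For the order $\epsilon^{-2}$, only the constraints need to be strongly convex. Let $M=1$, let $g$ satisfy (3) with $\mu=1$, and let $f$ satisfy it with $\mu=0$. Modify (11), with $\nu=0$, to use the step size $\epsilon/2$ at feasible points and $2/(j+1)$ at the $j$th infeasible point.

Suppose $\Delta:=f(e)-f^*>\epsilon$, and let $u=x^*+\frac\epsilon{2\Delta}(e-x^*)$. Then $f(u)\le f^*+\epsilon/2$. Since $\|e-x^*\|\ge\Delta$, Lemma 1(a) applied to $g$ gives $g(u)\le-\epsilon^2/8$.

Until a feasible and $\epsilon$-optimal point is queried, each step from a feasible point lowers $\|y-u\|^2$ by at least $\epsilon^2/4$. Thus (12) still applies to the subsequence of infeasible points, and their number is less than $16\epsilon^{-2}-1$. Steps from infeasible points raise $\|y-u\|^2$ by at most $\sum_{j\ge1}4/(j+1)^2<3$ in total, and its initial value is at most 4. Hence there are at most $28\epsilon^{-2}$ steps from feasible points, and $44\epsilon^{-2}$ calls suffice.

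**Remark 3.** For smooth strongly convex functions, linear convergence needs no condition measure. Suppose that $\mu>0$ and that every $h\in\{f,g_1,\dots,g_m\}$ has an $S$-Lipschitz gradient, with $S\ge\mu$. From a feasible $x$, the moving balls method [2] (see also [3]) solves (1)-(2) with each $h$ replaced by its upper model

$$h(x)+\langle\nabla h(x),u-x\rangle+\frac S2\|u-x\|^2.$$

The solution is feasible for the original problem. At $u=x+\frac\mu S(x^*-x)$, inequality (3) bounds each model by $(1-\frac\mu S)h(x)+\frac\mu Sh(x^*)$. This point therefore satisfies the model constraints, and each call multiplies the optimality gap by at most $1-\mu/S$.

Finally, Algorithm 1 uses $\epsilon$ to set its steps, much as the exactly optimal methods for unconstrained Lipschitz problems use the horizon [8]. Its analysis uses the curvature of the constraints only along chords between feasible points, which is the property that defines strongly convex sets [24, 18].

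## REFERENCES

[1] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, and S. Roy, *Level-set methods for convex optimization*, Math. Program., 174 (2019).

[2] A. Auslender, R. Shefi, and M. Teboulle, *A moving balls approximation method for a class of smooth constrained minimization problems*, SIAM J. Optim., 20 (2010).

[3] J. Bolte and E. Pauwels, *Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs*, Math. Oper. Res., 41 (2016).

[4] D. Boob, Q. Deng, and G. Lan, *Level constrained first order methods for function constrained optimization*, arXiv:2205.08011, 2022.

[5] S. Bubeck, Y. T. Lee, and M. Singh, *A geometric alternative to Nesterov's accelerated gradient descent*, arXiv:1506.08187, 2015.

[6] J. Diakonikolas and C. Guzmán, *Lower bounds for parallel and randomized convex optimization*, arXiv:1811.01903, 2018.

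[7] D. Drusvyatskiy, M. Fazel, and S. Roy, *An optimal first order method based on optimal quadratic averaging*, SIAM J. Optim., 28 (2018).

[8] Y. Drori and M. Teboulle, *An optimal variant of Kelley's cutting-plane method*, Math. Program., 160 (2016).

[9] B. Grimmer and N. Liu, *Lower bounds for linear minimization oracle methods optimizing over strongly convex sets*, arXiv:2602.22608, 2026.

[10] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015).

[11] Z. Jia and B. Grimmer, *First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points*, preprint, 2022.

[12] K. C. Kiwiel, *An aggregate subgradient method for nonsmooth convex minimization*, Math. Program., 27 (1983).

[13] S. Lacoste-Julien, M. Schmidt, and F. Bach, *A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method*, arXiv:1212.2002, 2012.

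[14] G. Lan and Z. Zhou, *Algorithms for stochastic optimization with function or expectation constraints*, Comput. Optim. Appl., 76 (2020).

[15] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, *New variants of bundle methods*, Math. Program., 69 (1995).

[16] Q. Lin, S. Nadarajah, and N. Soheili, *A level-set method for convex optimization with a feasible solution path*, SIAM J. Optim., 28 (2018).

[17] N. Liu and B. Grimmer, *Gauges and accelerated optimization over smooth and/or strongly convex sets*, preprint, 2023.

[18] E. S. Levitin and B. T. Polyak, *Constrained minimization methods*, USSR Comput. Math. Math. Phys., 6 (1966).

[19] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994).

[20] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[21] M. Obozov and A. Gasnikov, *Optimal oracle complexity across all dimensions with quadratic work per iteration*, arXiv:2612.37288, 2026.

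[22] B. T. Polyak, *A general method of solving extremum problems*, Soviet Math. Dokl., 8 (1967).

[23] J. Renegar, *"Efficient" subgradient methods for general convex optimization*, SIAM J. Optim., 26 (2016).

[24] J.-P. Vial, *Strong and weak convexity of sets and functions*, Math. Oper. Res., 8 (1983).

[25] I. Usmanova and K. Y. Levy, *Safe primal-dual optimization with a single smooth constraint*, arXiv:2505.09349, 2025.

[26] B. Woodworth and N. Srebro, *Lower bound for randomized first order convex optimization*, preprint, 2017.

[27] Z. Zhang and G. Lan, *Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization*, arXiv:2210.05807, 2022.
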